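# Federated Sampling of Smooth, Strongly Log-Concave Posteriors in High Dimension Takes $\tilde\Theta\big(d(N+\sqrt{N\kappa})\big)$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication limits Bayesian federated learning, where $N$ clients each hold one term of a potential $U=\sum_n U_n$ on $\mathbb R^d$ and a server wants a sample from $\pi\propto e^{-U}$. Compression with side information prices a single message at a Kullback–Leibler (KL) divergence. We study the price of the whole run. We assume that each $U_n$ is convex with a $(\kappa/N)$-Lipschitz gradient and that $U$ is $1$-strongly convex. Randomness is shared, local computation is free, and each message is broadcast and counted once. For $2\le N\le d$, we give a protocol that reaches total variation error $\varepsilon$ with $d(N+\sqrt{N\kappa})$ bits in total, up to a factor polylogarithmic in $d$, $\kappa$, $1/\varepsilon$ and a bound $B$ on the initial gradients. We also prove that every protocol with error at most $1/10$ needs $\Omega(d(N+\sqrt{N\kappa}))$ bits, provided that $d$ exceeds a fixed power of $N\kappa$ and $B\ge d$. The protocol makes its messages cheap by adding a large amount of noise, then removes that noise with a form of error feedback that preserves the posterior.

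## 1 Introduction

Federated learning (FL) leaves the data with the clients and pays for this in communication. Isik et al. (2024) observed that many FL updates are random samples from a client's distribution $q$, and that the server already knows a nearby distribution $p$. Their method, KLMS, sends such a sample with about $D_{KL}(q\|p)$ bits. In its Bayesian version, SGLD-KLMS, the noise of Langevin dynamics is divided among the clients and serves as the compression channel.

This prices one message of a given algorithm. It leaves open **how many bits a posterior sample costs when the algorithm can be chosen too.** We answer this question, up to logarithms, for smooth and strongly log-concave posteriors in high dimension.

There are two obstacles to an efficient protocol. First, even with centered gradients, the KL costs of Langevin dynamics add up to order $\kappa d$ over one mixing time. Ordinary momentum gives the same order, because acceleration needs weak noise and weak noise makes messages expensive. Second, an accurate simulation uses very short steps, and each client would pay at least one bit at every step.

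Our protocol, Spring-KLMS, handles the first obstacle by raising the noise variance by a factor $\sqrt{\kappa/N}$ when $\kappa\ge N$. Each client records the difference between the impulse it owes and the impulse it has sent. It treats this difference as the momentum of a private particle, tied to the global model by a damped spring. The enlarged system has $\pi$ as an exact marginal and still mixes at the accelerated rate. For the second obstacle, the clients draft a whole block of time independently, and one joint rejection step corrects the drafts.

Our contributions, in the model of Section 3:

1. For $2\le N\le d$, we sample to total variation error $\varepsilon$ with $\tilde O(d(N+\sqrt{N\kappa}))$ bits and no warm start (Theorem 4.1). The average cost per client, $\tilde O(d(1+\sqrt{\kappa/N}))$, falls as $N$ grows.
2. We prove a lower bound of $\Omega(d(N+\sqrt{N\kappa}))$ bits for arbitrary interactive protocols with error $1/10$, when $d\ge(N\kappa)^{c'}$ and $B\ge d$ (Theorem 5.1).
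3. As a tool, we show that kinetic Langevin dynamics keeps its accelerated entropy decay under strong matrix friction, provided the curvature of the potential dominates the friction (Theorem B.1).

## 2 Related Work

**Federated Sampling:** Compressed Langevin methods include QLSD (Vono et al., 2022), Langevin-MARINA (Sun et al., 2022) and the error-feedback method ELF (Karagulyan and Richtárik, 2023). Hegazy et al. (2024), like Isik et al. (2024), use compression error as Langevin noise. Liang et al. (2026) reduce the number of rounds. One can also run a centralized sampler and upload all gradients, at order $Nd$ bits per query. For condition number $2$, $d^{o(1)}$ exact queries suffice (OpenAI, 2026). For general $\kappa$, even $\sqrt\kappa$ queries would cost order $N\sqrt\kappa\,d$ bits. To our knowledge, no earlier sampler attains the bound of Theorem 4.1.

**Lower Bounds:** The quantity $N+\sqrt{N\kappa}$ governs the oracle complexity of finite-sum optimization (Woodworth and Srebro, 2016; Allen-Zhu, 2017). Oracle bounds do not constrain arbitrary messages. For those, Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) prove bounds of order $d$ and $Nd$ times a logarithm, and the latter leave the dependence on $\kappa$ open. Our proof borrows the idea of conditioning until covariances are small (Montanari, 2008; Eldan, 2020). Its matrix $S$ is modeled on the Ihara–Bass formula (Bass, 1992).

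**Kinetic Dynamics and Simulation:** Lu (2026) proved accelerated entropy decay for scalar friction. Theorem B.1 follows his optimal-transport calculation, and additionally keeps the strong convexity remainder to absorb the friction. Mitra et al. (2026) use a similar time average for randomized Hamiltonian Monte Carlo. Our private particles combine error feedback (Seide et al., 2014) with momentum-conserving thermostats (Español and Warren, 1995). Rejection sampling of diffusion paths goes back to Beskos and Roberts (2005), and Chen et al. (2026) apply it to log-concave sampling. Compressing many rounds by one rejection step appears in Barak et al. (2010).

## 3 Preliminaries

**Inputs.** For $\kappa,B\ge1$, the class $\mathcal U(N,d,\kappa,B)$ consists of tuples of convex differentiable functions $U_1,\dots,U_N$ on $\mathbb R^d$ such that:

- each $\nabla U_n$ is $(\kappa/N)$-Lipschitz and $|\nabla U_n(0)|\le B$;
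- $U=\sum_nU_n$ is $1$-strongly convex.

Thus $U$ is an average of $\kappa$-smooth functions, as in finite-sum optimization. Its minimizer is $x^*$, and $U^*=U(x^*)$.

**Protocols.** Client $n$ knows only $U_n$, and the server has no data. The server rebroadcasts every bit it receives. The earlier bits and the shared randomness determine who speaks next, so silence carries no information. The *cost* is the worst-case total number of bits sent by the clients. Shared randomness and local computation are unrestricted.

An *$\varepsilon$-sampler* is a protocol whose output, computed by the server, is within $\varepsilon$ of $\pi$ in total variation for every input in the class. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Sending a Sample.** As in KLMS, a client names one of several shared candidates. We choose the candidate by rejection.

**Lemma 3.1.** *Let $\rho=dq/dp$, let $0\le a\le\min(1,\rho/e)$, and put $m=e\,\mathbb E_p[a]>0$. Draw independent candidates from $p$ and accept each with probability $a$. Each trial succeeds with probability $m/e$, and the first accepted candidate has law within $1-m$ of $q$.*

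*Proof.* That law is $q'=eap/m$. Since $q\ge mq'$, we have $q'(A)-q(A)\le1-m$ for every event $A$. ∎

## 4 KLMS with Spring Error Feedback (Spring-KLMS)

Section 4.1 describes the ideal dynamics and states the guarantee. Section 4.2 turns the dynamics into messages, and Section 4.3 treats initialization.

### 4.1 The Dynamics

Replace $\kappa$ by $\max(\kappa,N)$, and set $\omega=\sqrt{\kappa/N}\ge1$ and $\sigma^2=2\omega/N$. The position $x$ and velocity $v$ are public. Client $n$ keeps a private pair $(y_n,w_n)$ and emits a signal $Y_n$. With independent Brownian motions $W_0,\dots,W_N$,

$$
\begin{aligned}
dx&=v\,dt, & dv&=-v\,dt+\sqrt2\,dW_0+\textstyle\sum_n dY_n,\\
dy_n&=w_n\,dt, & \tfrac1N\,dw_n&=-\nabla U_n(x)\,dt-dY_n,\\
dY_n&=F_n\,dt+\sigma\,dW_n,\quad & F_n&=-\nabla U_n(x)-\tfrac{\omega^2}{N}(x-y_n)-\tfrac{\omega}{N}(v-w_n).
\end{aligned}\tag{1}
$$

The second line is the error feedback. The system has equilibrium

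$$
\nu\propto\exp\Big(-U(x)-\frac{\omega^2}{2N}\sum_n|x-y_n|^2-\frac{|v|^2}2-\frac1{2N}\sum_n|w_n|^2\Big),
$$

whose $x$-marginal is exactly $\pi$.

The side information for $Y_n$ is the law of $\sigma W_n$. Once the gradients are centered, $\sum_n|F_n|^2$ is of order $\omega^2d$ at equilibrium. The KL cost per unit time, $\sum_n|F_n|^2/(2\sigma^2)$, is then of order $N\omega d=d\sqrt{N\kappa}$. Theorem B.1 shows that logarithmic time is enough.

**Theorem 4.1.** *Let $2\le N\le d$ and $0<\varepsilon\le1/2$. Spring-KLMS is an $\varepsilon$-sampler for $\mathcal U(N,d,\kappa,B)$ with cost at most*
$$
C\,d\big(N+\sqrt{N\kappa}\big)\log^6(d\kappa B/\varepsilon).
$$

The proof is in Appendix B.2.

### 4.2 Adaptive Blocks in Time

Time is divided into blocks of length $h$. In each block, a client freezes its force and drafts a Brownian path with that constant drift. It cuts the draft into pieces of equal, small KL divergence and sends one index per piece. This is the adaptive allocation of Isik et al. (2024), applied to time instead of coordinates.

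The drafts ignore the interaction between clients inside the block. However, the likelihood ratio of the true block to the drafted block has one factor per client, and each client can compute its own factor. One number from each client therefore suffices for a joint rejection step.

### 4.3 Initialization

Given a rough minimizer, the clients subtract linear functions that sum to zero. This centers their gradients and leaves $U$ unchanged. The rough minimizer comes from the same sampler run at twice the temperature. Appendix A gives the pseudocode.

## 5 Optimality

The next bound places no restriction on the form of the messages or the number of rounds. Since the server has no data, it also holds with an unlimited free downlink.

**Theorem 5.1.** *There are absolute constants $c,c'>0$ such that, if $N\ge2$, $d\ge(N\kappa)^{c'}$ and $B\ge d$, every $\frac1{10}$-sampler for $\mathcal U(N,d,\kappa,B)$ has cost at least*
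$$
c\,d\big(N+\sqrt{N\kappa}\big).
$$

The proof is in Appendix B.3. Each client receives a random projection of rank $d/N$, and we follow the conditional means of these projections as the transcript grows. We construct a function of the means that must reach order $\sqrt{N\kappa}$, but grows in expectation by only $O(1)$ for every $d$ bits.

In this range of dimensions, when $\varepsilon\le1/10$ and both $B$ and $1/\varepsilon$ are polynomial in $d$, the two theorems agree within a factor $O(\log^6d)$.

## 6 Discussion & Conclusion

For smooth, strongly log-concave posteriors in high dimension, coding against Gaussian side information is optimal among all protocols up to logarithms, once it is paired with suitable dynamics.

The results concern communication only. The protocol handles Brownian paths and stochastic integrals exactly, and we claim no running time or empirical performance. We do not determine the cost in low dimension, or when each copy of a broadcast is charged separately.

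## A Spring-KLMS Pseudocode

Take absolute constants $c_0,c_2$ large and $c_1$ small, and set

$$
\ell=\lceil c_0\log(d\kappa B/\varepsilon)\rceil,\qquad R=100d\ell,\qquad h=\frac{c_1}{\omega\sqrt{NR\ell}},
$$
$$
J=\lceil96\ell/h\rceil,\qquad \bar M=N+c_2\ell NR\omega h .
$$

**One run, from a public point $\hat x$.**

1. *Center.* Client $n$ sends $g_n$, which is $\nabla U_n(\hat x)$ with coordinates rounded to multiples of $1/N$. It subtracts $\langle g_n-\frac1N\sum_kg_k,\,\cdot\,\rangle$ from $U_n$.
2. *Initialize.* Publicly draw $x\sim\mathcal N(\hat x,I/(2\kappa))$ and $v\sim\mathcal N(0,I)$. Privately draw $y_n\sim\mathcal N(x,NI/\omega^2)$ and $w_n\sim\mathcal N(0,NI)$.
3. For each of $J$ consecutive blocks $[t_0,t_0+h]$:
   - **(a) Allocate.** Client $n$ sets $\bar F_n=F_n(t_0)$ and announces $M_n=\max(1,\lceil8\ell h|\bar F_n|^2/\sigma^2\rceil)$.
   - **(b) Draft.** It divides the block into $M_n$ equal pieces. On each piece it applies Lemma 3.1 with $p$ the law of $\sigma W$, $q$ the law of $\bar F_nt+\sigma W$, and $a=\min(1,\rho/e)$. It sends the accepted indices. The concatenated pieces form its draft $Y_n$. A fresh $W_0$ is drawn publicly.
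   - **(c) Score.** The first two lines of (1) now determine $F_n(t)$. Client $n$ computes
   $$L_n=\frac1{\sigma^2}\int\langle F_n-\bar F_n,\,dY_n-\bar F_ndt\rangle-\frac1{2\sigma^2}\int|F_n-\bar F_n|^2dt .$$
   It vetoes the draft if $|L_n|>1$. Otherwise it sends $\hat L_n$, which is $L_n$ rounded down to a multiple of $e^{-\ell}$.
   - **(d) Correct.** If nobody vetoes, accept with probability $\min(1,\exp(\sum_n\hat L_n-1))$, using a shared coin. On acceptance, advance the state. Otherwise return to (b).
4. Return $x$.

The protocol aborts with output $0$ if some $|\nabla U_n(\hat x)|>e^\ell$, if $\sum_nM_n>\bar M$, or if any rejection loop fails $4\ell$ times. A client whose number is out of range sends an abort flag instead of that number.

**Outer loop.** Let $U_n^{(j)}(z)=2^{-j}U_n(2^{j/2}z)$. Starting from $\hat x=0$, perform one run on $U^{(j)}$ for $j=\lceil2\log_2(NB)\rceil,\dots,0$. After each run, set $\hat x$ to $\sqrt2$ times its result. Output the result of the last run.

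## B Proofs

We first prove the mixing estimate needed for Theorem 4.1, and then the two main theorems.

### B.1 Entropy Decay with Matrix Friction

**Theorem B.1.** *Let $G\succeq I/3$ be a symmetric $k\times k$ matrix. Suppose that $\nabla V$ is Lipschitz and $V(z)-\frac12\langle z,Gz\rangle$ is convex. Start*
$$dz=v\,dt,\qquad dv=-\nabla V(z)\,dt-Gv\,dt+\sqrt{2G}\,dW$$
*from a nondegenerate Gaussian law. Its KL divergence $H(t)$ from $\nu\propto e^{-V(z)-|v|^2/2}$ satisfies $H(t)\le2^{-\lfloor t/24\rfloor}H(0)$.*

*Proof.* **Regularization.** Gaussian mollification of $V$ preserves the hypotheses, makes all derivatives of order at least two bounded, and approximates $V$ and $\nabla V$ uniformly. We may also truncate the initial law smoothly and mix in a small multiple of $\nu$. As these changes are removed, the initial divergences converge, and the equilibria and the laws at time $t$ converge weakly. Since KL divergence is lower semicontinuous, it suffices to treat the modified problem.

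The initial density $g_0$ relative to $\nu$ is now a positive constant plus a smooth compactly supported function. Time reversal gives
$$g_t(z,v)=\mathbb E[g_0(z_t,-v_t)\mid z_0=z,\ v_0=-v].$$
So on bounded time intervals, $g_t$ is bounded above and away from zero, and has bounded derivatives in $(z,v)$.

Let $\rho_t$ be the position density, $u(z)=\mathbb E[v\mid z]$ and $\Sigma(z)=\mathrm{Cov}(v\mid z)$. Both fields are bounded with bounded spatial derivatives, and $\Sigma$ is uniformly positive definite. The first two moment equations are $\partial_t\rho+\operatorname{div}(\rho u)=0$ and
$$
A:=\partial_tu+(u\cdot\nabla)u=-\nabla V-Gu-\rho^{-1}\operatorname{div}(\rho\Sigma).\tag{2}
$$
In particular, $A$ is continuous and grows at most linearly.

**Dissipation.** We have $H'=-\mathcal I$, where $\mathcal I=\mathbb E\langle\nabla_v\log g,G\nabla_v\log g\rangle$ is continuous in $t$. Split $H=H_z+H_v$ into the divergence of the position and the conditional divergence of the velocity. The Gaussian log-Sobolev inequality, and Jensen's inequality applied to $u=\mathbb E[\nabla_v\log g\mid z]$, give
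$$
H_v\le\tfrac32\mathcal I,\qquad\mathbb E\langle u,Gu\rangle\le\mathcal I.\tag{3}
$$
Since Gaussians maximize entropy at a given covariance,
$$
\mathbb E\big[|u|^2+\operatorname{tr}\Sigma-k-\log\det\Sigma\big]\le2H_v.\tag{4}
$$

**Transport.** Let $\mathcal D(t)$ be half the squared quadratic Wasserstein distance from $\rho_t$ to the position marginal $\nu_z$. Talagrand's inequality gives $0\le\mathcal D\le3H$.

Fix $t>0$, let $T$ be the Brenier map from $\rho_t$ to $\nu_z$, and put $\xi=z-T(z)$. Move $z$ along the flow of $u$ while keeping its partner $T(z)$ fixed. This couples $\rho_{t\pm\delta}$ with $\nu_z$, so
$$
\limsup_{\delta\to0}\frac{\mathcal D(t+\delta)-2\mathcal D(t)+\mathcal D(t-\delta)}{\delta^2}\le\mathbb E\big[|u|^2+\langle\xi,A\rangle\big].\tag{5}
$$

We bound the contributions of the terms in (2). Write $\nabla T$ for the almost-everywhere derivative of $T$. The Monge–Ampère identity $\rho=(\nu_z\circ T)\det\nabla T$ holds almost everywhere (McCann, 1997), and yields
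$$H_z=\mathbb E[V(z)-V(Tz)+\log\det\nabla T].$$
The convexity hypothesis gives $\langle\xi,\nabla V\rangle\ge V(z)-V(Tz)+\frac12\langle\xi,G\xi\rangle$. Also $-\langle\xi,Gu\rangle\le\frac12\langle\xi,G\xi\rangle+\frac12\langle u,Gu\rangle$. Hence
$$
-\mathbb E\langle\xi,\nabla V+Gu\rangle\le-H_z+\mathbb E\log\det\nabla T+\tfrac12\mathbb E\langle u,Gu\rangle.\tag{6}
$$

The map $T$ is the gradient of a convex function, so its distributional derivative dominates $\nabla T$ in the semidefinite order. Integration by parts therefore gives
$$
-\int\langle\xi,\operatorname{div}(\rho\Sigma)\rangle\le\mathbb E\operatorname{tr}\big(\Sigma(I-\nabla T)\big).\tag{7}
$$
To justify this, insert cutoffs $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. The extra term $\mathbb E\langle\xi,\Sigma\nabla\chi\rangle$ vanishes in the limit, and monotone convergence applies to $\operatorname{tr}(\Sigma\nabla T)\ge0$.

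Pointwise, $\log\det\nabla T-\operatorname{tr}(\Sigma\nabla T)\le-k-\log\det\Sigma$. Together with (3), (4), (6) and (7), this bounds the right side of (5) by
$$-H_z+2H_v+\tfrac12\mathcal I\le-H+5\mathcal I .$$

**Conclusion.** A continuous function whose upper symmetric second derivative is everywhere nonpositive is concave. Apply this to $\mathcal D$ minus a second antiderivative of $-H+5\mathcal I$:
$$
\mathcal D(0)-2\mathcal D(12)+\mathcal D(24)\le\int_0^{24}(12-|t-12|)(-H+5\mathcal I)\,dt\le-144H(24)+60H(0).
$$
The left side is at least $-6H(0)$. Thus $H(24)\le\frac{66}{144}H(0)\le\frac12H(0)$. The same argument applies on every later interval, and $H$ is nonincreasing. ∎

### B.2 Proof of Theorem 4.1

We analyze one run under the assumption $U(\hat x)-U^*\le8d\ell$, which Step 6 justifies. Call a probability *small* if it is at most $e^{-\ell}$ times a fixed polynomial in $d,\kappa,\ell$.

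**Step 1: Centering.** Strong convexity gives $|\hat x|\le NB+4\sqrt{d\ell}$. So the centering step does not abort, and it costs $O(Nd\ell)$ bits. Each $U_n$ is convex and $\omega^2$-smooth, so co-coercivity gives
$$\sum_n|\nabla U_n(x)-\nabla U_n(x^*)|^2\le2\omega^2(U(x)-U^*).$$
Taking $x=\hat x$ shows that $\sum_n|g_n-\nabla U_n(x^*)|^2\le34\omega^2d\ell$. Subtracting the average from $(g_n)$ is the orthogonal projection onto tuples with zero sum, and $(\nabla U_n(x^*))_n$ is such a tuple. After centering, therefore,
$$
\sum_n|\nabla U_n(x)|^2\le4\omega^2(U(x)-U^*)+68\omega^2d\ell.\tag{8}
$$

**Step 2: Mixing.** Substituting for $dY_n$ shows that (1) is kinetic Langevin dynamics with potential $U(x)+\frac{\omega^2}{2N}\sum_n|x-y_n|^2$. Its mass and friction are the quadratic forms
$$
\mathsf M(a)=|a_0|^2+\frac1N\sum_n|a_n|^2,\qquad\mathsf G(a)=|a_0|^2+\frac\omega N\sum_n|a_0-a_n|^2,
$$
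and the noise on the momenta has covariance $2\mathsf G$. Since $\omega\ge1$, we have $\mathsf M\le3\mathsf G$, and the potential minus $\mathsf G/2$ is convex. Theorem B.1 thus applies in coordinates where $\mathsf M$ is the identity.

Smoothness gives $U(x)-U^*\le2(U(\hat x)-U^*)+\kappa|x-\hat x|^2$. Strong convexity bounds $\int e^{-(U-U^*)}$ by the standard Gaussian normalizing constant. All variables other than $x$ start in conditional equilibrium. So the initial density relative to $\nu$ is at most
$$
(2\kappa)^{d/2}e^{16d\ell}\le e^{17d\ell}.\tag{9}
$$
At time $Jh\ge96\ell$, the divergence is at most $17d\ell\,2^{-4\ell}\le e^{-2\ell}$. By Pinsker's inequality, the ideal position is then within $e^{-\ell}$ of $\pi$.

**Step 3: The forces.** Define
$$
\Phi=\max\Big\{U(x)-U^*,\ |v|^2,\ \max_n\tfrac{\omega^2}N|x-y_n|^2,\ \max_n\tfrac1N|w_n|^2\Big\}.
$$
By (8),
$$
\sum_n|F_n|^2\le C\omega^2(\Phi+R).\tag{10}
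$$
Convexity and a dilation about $x^*$ give $\mathbb E_\pi e^{(U-U^*)/2}\le2^d$. Under $\nu$, the other $2N+1$ quantities in $\Phi$ are $\chi^2_d$ variables. Hence $\mathbb E_\nu e^{\Phi/4}\le(2N+2)2^d$. By Jensen's inequality, the same bound holds for the average of $\Phi$ over a block of the stationary process.

Now use (9), Markov's inequality and the reflection principle. For each block of the ideal process, the following hold except with probability $e^{-2\ell}$:

- $\Phi(t_0)\le R$, and the average of $\Phi$ over the block is at most $R$;
- every $W_n$ stays within $\sqrt{Rh}$ of $W_n(t_0)$.

On this event we integrate (1), using (10) and $\omega h\le1$. The increments from time $t_0$ satisfy
$$|\Delta x|^2\le Rh^2,\qquad|\Delta y_n|^2\le NRh^2,\qquad|\Delta v|^2+|\Delta w_n|^2\le CNR\omega h .$$
Thus $\sum_n|F_n-\bar F_n|^2\le C\omega^2R(N\omega^2h^2+\omega h)$ throughout the block, and
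$$
Q:=\frac1{\sigma^2}\sum_n\int|F_n-\bar F_n|^2dt\le CNR(\omega h)^2(N\omega h+1)\le\frac1{8\ell}.\tag{11}
$$
The last inequality holds for small $c_1$, because $N\le d$ implies $N\omega h\le1$.

Call a full state at time $t_0$ *good* if $\Phi\le R$ and the ideal process started there has $Q>1/(8\ell)$ with probability at most $e^{-\ell}$. By Markov's inequality, all $J$ starting states of the ideal process are good except with small probability.

**Step 4: Simulating a block.** For a continuous local martingale $X$ starting at zero, the exponential martingale inequality gives
$$
\Pr\Big(\big|X+\tfrac12\langle X\rangle\big|>1,\ \langle X\rangle\le\tfrac1{8\ell}\Big)\le2e^{-\ell}.\tag{12}
$$

Fix a good state. By (10), $\sum_nM_n\le\bar M$. For one piece of a draft, $\log\rho$ under $q$ has the form $X+\frac12\langle X\rangle$, with $\langle X\rangle=h|\bar F_n|^2/(\sigma^2M_n)\le1/(8\ell)$. Lemma 3.1 therefore applies with $m\ge1-2e^{-\ell}$, and $4\ell$ failures have small probability. Up to small error, all drafts are independent Brownian paths with their frozen drifts.

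Next let $p$ be the exact draft law of $(W_0,Y_1,\dots,Y_N)$, and let $q$ be its law under (1). Each force is an adapted function of these paths with linear growth. Girsanov's theorem gives $dq/dp=\exp(\sum_nL_n)$.

Under $q$, each $L_n$ and their sum have the form in (12), with quadratic variation at most $Q$. All of them therefore lie in $[-1,1]$ except with small probability. The acceptance rule in (c)–(d) never exceeds $\rho/e$, and on this event it is at least $(1-Ne^{-\ell})\rho/e$. By Lemma 3.1, the accepted block has law $q$ up to small error, and an abort has small probability.

Couple the protocol to the ideal process one block at a time. With Step 2, the result of the run has law $\pi$ up to small error.

**Step 5: Cost.** A block uses at most $4\ell$ drafts, each costing $O(\bar M\log\ell+N\ell)$ bits. Since $N\le d$,
$$JN=O\big(N\omega\sqrt{Nd}\,\ell^2\big)=O(N\omega d\ell^2),\qquad J\bar M=O(N\omega d\ell^3).$$
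A run thus costs $O(N\omega d\ell^5)$ bits. The abort rules make this a worst-case bound.

**Step 6: The outer loop.** Every $U^{(j)}$ belongs to the input class. The first run meets our assumption because $U(0)-U^*\le N^2B^2/2$.

By the bound $\mathbb E_\pi e^{(U-U^*)/2}\le2^d$, the result $z$ of a run has optimality gap at most $4d\ell$, except with small probability. Since $U^{(j-1)}(\sqrt2z)=2U^{(j)}(z)$, the next run meets the assumption too.

There are at most $\ell$ runs, so the total error is below $\varepsilon$ when $c_0$ is large. Finally, $N\omega\le N+\sqrt{N\kappa}$ for the original value of $\kappa$. ∎

### B.3 Proof of Theorem 5.1

Fix a $\frac1{10}$-sampler of cost $\mathsf C$. If $\pi$ is Gaussian with covariance at most $I$, the output lies within $4\sqrt d$ of the mean with probability greater than $3/4$. For a random Gaussian instance of this kind, we can fix all of the protocol's randomness and keep this success probability.

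Each transcript then corresponds to a product set of inputs. So independent inputs stay independent given the transcript, and a bit changes only the conditional law of its sender's input.

**Step 1: The term $Nd$.** Take $U_n(x)=|x|^2/(2N)-\langle b_n,x\rangle$, with the $b_n$ independent and uniform in the ball of radius $d$. Then $\pi=\mathcal N(\sum_nb_n,I)$.

Transcripts with conditional success probability at least $1/2$ have total probability at least $1/2$. Given such a transcript, independence shows that each $b_n$ lies in some fixed ball of radius $4\sqrt d$ with probability at least $1/2$. The transcript therefore has probability at most $(2(4/\sqrt d)^d)^N$. Counting transcripts gives
$$
\mathsf C\ge cNd\log d.\tag{13}
$$

Put $s=2\sqrt{N/\kappa}$. It remains to prove $\mathsf C\ge cNd/s$ when $s$ is below a small absolute constant. We may assume that $N$ divides $d$, by putting standard Gaussians on the leftover coordinates.

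Below, $\Lambda$ denotes any quantity bounded by a fixed power of $N/s$, independently of $d$ and of three tolerances $\zeta,\eta,\lambda$. These tolerances are chosen in that order, each as a sufficiently high power of $s/N$. The hypothesis on $d$ lets us take $d$ larger than any fixed power of their inverses.

**Step 2: The hard instance.** Set $\alpha=1/N$. For $t\in[0,1]$, define
$$z(t)=\frac{(1-\alpha)t'}{1-t'},\qquad t'=(1-s)t+s\alpha .$$
Write $z_0=z(0)$, $z_1=z(1)$ and $\mu=Nz_0/(z_1-z_0)$. Direct calculation gives
$$\tfrac s2\le Nz_0\le s,\qquad\tfrac1{2s}\le z_1-z_0\le\tfrac1s,\qquad\tfrac{s^2}2\le\mu\le2s^2 .$$

Fix a unit vector $b$, and let $\Pi_1,\dots,\Pi_N$ be independent uniformly random orthogonal projections of rank $d/N$. The potentials
$$U_n(x)=\frac{\langle x,\Pi_nx\rangle}{2\mu}+\frac{|x|^2}{2N}-\frac dN\langle b,x\rangle$$
belong to the input class. Their posterior has covariance at most $I$ and mean $\mu d\,x^\circ$, where $x^\circ=(\sum_n\Pi_n+\mu I)^{-1}b$.

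With probability at least $0.95$,
$$
|x^\circ|^2\ge c/s^3.\tag{14}
$$
To see this, realize the $\Pi_n$ as projections onto the row spaces of $N$ equal blocks of a $d\times d$ standard Gaussian matrix $\Gamma$. We use two facts.

- A standard Gaussian matrix with $d$ columns and at most $d/2$ rows has smallest singular value at least $\sqrt d/4$, except with probability $e^{-cd}$ (Davidson and Szarek, 2001).
- For $j\le d/2$, the $j$ smallest singular values of $\Gamma$ are at most $Cj/\sqrt d$, except with probability $Ce^{-cj^2}$ (Szarek, 1991).

The first gives $\sum_n\Pi_n\preceq16\,\Gamma^\top\Gamma/d$. The second then shows that $\sum_n\Pi_n$ has at least $sd$ eigenvalues below $Cs^2$. By rotation invariance, $b$ has squared projection at least $s/2$ on the corresponding eigenspace with high probability. This proves (14).

Let $\tilde x$ be the output divided by $\mu d$, replaced by $0$ if its norm exceeds $2/\mu$. With probability at least $3/4$, $|\tilde x-x^\circ|\le\zeta$.

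Extend the protocol by having each client announce a vector $u_n$ with $|u_n-\Pi_n\tilde x|\le\zeta$. Using a net of the ball, this takes $O(Nd\log(N/s))$ bits. By (13), the new cost $\mathsf C_1$ is $O(\mathsf C)$. We may assume $\mathsf C_1\le Nd/s$, since otherwise we are done.

**Step 3: Moving a conditional mean costs bits.** For $0\prec P\prec I$, define the convex function
$$\Psi(P)=-\alpha\log\det\frac P\alpha-(1-\alpha)\log\det\frac{I-P}{1-\alpha}.$$

**Lemma B.2.** *Stop any deterministic protocol on these inputs at a stopping time of its transcript, after $\mathsf L$ bits in expectation. Let $\bar\Pi_n$ be the conditional mean of $\Pi_n$ at that time. Then*
$$2\,\mathbb E\sum_n\|\bar\Pi_n-\alpha I\|_F^2\le\mathbb E\sum_n\Psi(\bar\Pi_n)\le3\mathsf L/d .$$

*Proof.* The first inequality is Pinsker's inequality for Bernoulli laws, applied to each eigenvalue.

For the second, let $K_n$ be the KL divergence of the conditional law of $\Pi_n$ from its prior. Realize $\Pi_n$ as the projection onto the columns of a $d\times\alpha d$ standard Gaussian matrix $g$. By symmetry, $\mathbb E[gg^\top\mid\Pi_n]=d\,\Pi_n$. Given the transcript, the law of $g$ also has divergence $K_n$ from its prior. Its columns have average second moment $\bar\Pi_n/\alpha$, which has trace $d$. Gaussian maximum entropy gives
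$$K_n\ge-\tfrac{\alpha d}2\log\det(\bar\Pi_n/\alpha).$$
The same argument applies to $I-\Pi_n$, so $\Psi(\bar\Pi_n)\le4K_n/d$. Finally, $\mathbb E\sum_nK_n$ is the entropy of the transcript, which is at most $\mathsf L\ln2$. ∎

**Step 4: Keeping covariances small.** Call client $n$ *settled* if, given the transcript, $\mathrm{Var}\langle M,\Pi_n\rangle\le\lambda$ for every matrix $M$ with $\|M\|_F=1$. All clients start settled. Indeed, by rotation invariance the prior covariance is a multiple of the identity on traceless symmetric matrices, and its trace is at most $d/4$. The multiple is therefore at most $1/d$.

Extend the protocol once more. After each bit, while its sender is unsettled, choose a violating $M$ and have the sender report $\langle M,\Pi_n\rangle$ to within an interval of length $\sqrt\lambda$. A report costs $r=O(\log(d/\lambda))$ bits. It leaves variance at most $\lambda/4$ in direction $M$, so it raises $\|\bar\Pi_n-\alpha I\|_F^2$ by at least $3\lambda/4$ in expectation.

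Stop after any fixed number of reports, and let $A$ be the expected number made. Lemma B.2 gives
$$\tfrac34\lambda A\le\tfrac3{2d}(\mathsf C_1+rA).$$
Since $\lambda d\ge4r$, it follows that $rA\le\mathsf C_1$. By monotone convergence, the extended protocol ends almost surely and has expected length at most $2\mathsf C_1$.

A *rest point* is the start of the protocol, or the moment when a bit and its subsequent reports are complete. At rest points all clients are settled. Between consecutive rest points, only one conditional mean changes.

**Step 5: The potential.** Put $P_n=(1-s)\bar\Pi_n+s\alpha I$. These martingales take values in the convex set of symmetric matrices with spectrum in $[s\alpha,\,1-s+s\alpha]$. For any tuple $P$ of such matrices, define
$$Z_n=(1-\alpha)P_n(I-P_n)^{-1},\qquad S=\sum_nZ_n,\qquad v=S^{-1}b,$$
$$e_n=\langle v,Z_nv\rangle\ge0,\qquad\bar e=\sum_ne_n=\langle b,v\rangle,$$
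$$f(P)=N(3-2\bar e)|v|^2+N^2\sum_ne_n^2+\frac{256N}{s^3}(\bar e-1)^2 .$$

Since $S\succeq sI/2$, both $|v|$ and $\bar e$ are at most $2/s$. Considering the cases $\bar e\le5/4$ and $\bar e>5/4$ gives
$$
f\ge N|v|^2/2.\tag{15}
$$
Initially $S=I$, $e_n=\alpha$ and $f=2N$. Every inverse above has operator norm at most $\Lambda$. Hence $f$ and its first three derivatives are bounded by $\Lambda$, with directions measured in operator norm.

**Lemma B.3.** *Fix $P$ with $\sum_m\|P_m-\alpha I\|_F^2\le K:=30N/s$. Obtain $P'$ in the same domain by adding a random symmetric matrix $D$ to $P_n$ alone. Suppose that $\mathbb ED=0$ and $\mathbb E\langle M,D\rangle^2\le\lambda\|M\|_F^2$ for all $M$. Then*
$$\mathbb E[f(P')-f(P)]\le\tfrac92\,\mathbb E[\Psi(P_n')-\Psi(P_n)]+\Lambda\sqrt\lambda .$$

*Proof.* Write $\approx$ and $\lesssim$ for relations that hold up to an additive error of $L^2$ norm at most $\Lambda\sqrt\lambda$. Multiplication by a quantity bounded by $\Lambda$ preserves such errors. For deterministic vectors $u,u'$ of norm at most $\Lambda$,
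$$
\langle u',Du\rangle\approx0,\qquad(P_m-\alpha I)Du\approx0.\tag{16}
$$
The first relation is the hypothesis on $D$. The second follows by summing that hypothesis over the rows of $P_m-\alpha I$.

*The change in $f$.* Put $w=(I-P_n)^{-1}v$, $y=-Dw$ and $a=|y|^2$. Then $(I-P_n')w=v+y$. Since $Z_n+(1-\alpha)I=(1-\alpha)(I-P_n)^{-1}$, and likewise for $Z_n'$, we obtain the exact identity
$$Z_n'(v+y)=Z_nv-(1-\alpha)y .$$
For $m\ne n$, the identity $Z_m-\alpha I=(I-P_m)^{-1}(P_m-\alpha I)$ and (16) give $Z_my\approx\alpha y$. Summing over the clients, $S'(v+y)\approx b$, so $v'\approx v+y$. Using (16) again,
$$|v'|^2\approx|v|^2+a,\qquad\bar e'\approx\bar e,$$
$$e_n'\approx e_n-(1-\alpha)a,\qquad e_m'\approx e_m+\alpha a\quad(m\ne n).$$
Because $e_n'\ge0$, we have $(1-\alpha)a\lesssim e_n$. Therefore
$$\sum_m(e_m'^2-e_m^2)\approx2a(\alpha\bar e-e_n)+(1-\alpha)a^2\lesssim a(2\alpha\bar e-e_n),$$
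and so
$$
f(P')-f(P)\lesssim a(3N-N^2e_n).\tag{17}
$$

*The change in $\Psi$.* For positive definite matrices, let
$$\mathrm{Br}(M',M)=\operatorname{tr}(M^{-1}M')-d-\log\det(M^{-1}M')\ge0 .$$
If $\xi\perp Mu$, then $T=I-u(M\xi)^\top$ has determinant one. Expanding $\mathrm{Br}(T^\top M'T,M)\ge0$ gives
$$
\mathrm{Br}(M',M)\ge2\langle(M'-M)u,\xi\rangle-\langle\xi,M\xi\rangle\langle u,M'u\rangle.\tag{18}
$$

Set $\theta=N/3$ and apply (18) twice:

- with $M=P_n$, $M'=P_n'$, $u=(I-P_n)w$ and $\xi=\theta Dw/\alpha$;
- with $M=I-P_n$, $M'=I-P_n'$, $u=P_nw$ and $\xi=-\theta Dw/(1-\alpha)$.

In each case, first project $\xi$ orthogonally to the deterministic vector $Mu$. By (16), this changes $\xi$ by $\approx0$.

Define $\mathcal B=\alpha\,\mathrm{Br}(P_n',P_n)+(1-\alpha)\,\mathrm{Br}(I-P_n',I-P_n)$. The two vectors $u$ sum to $w$. The two values of $\langle u,Mu\rangle$ sum to $\langle w,P_n(I-P_n)w\rangle=e_n/(1-\alpha)\le2e_n$. With (16), this gives
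$$
\tfrac29\,a(3N-N^2e_n)=a(2\theta-2\theta^2e_n)\lesssim\mathcal B.\tag{19}
$$
The quantity $\mathcal B$ differs from $\Psi(P_n')-\Psi(P_n)$ by a linear function of $D$, which has mean zero. Combining (17) and (19) proves the lemma. ∎

**Step 6: Interleaved messages.** Divide the extended protocol into phases. A phase ends when the protocol ends, or at the first rest point where some $P_n$ has moved more than $\eta$ in Frobenius norm since the phase began.

Let $D_1,\dots,D_N$ be the increments in one phase. At most one has norm above $\eta$. Given the start of the phase:

- each $D_n$ has mean zero and satisfies the variance hypothesis of Lemma B.3, because all clients are settled;
- $\mathbb E[D_m\otimes D_n]=0$ for $m\ne n$, because conditional independence makes $\bar\Pi_m\otimes\bar\Pi_n$ a martingale.

View $D_n$ as a change in coordinate $n$ of the tuple, and put $D_{<n}=\sum_{m<n}D_m$. Telescoping gives
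$$
f\Big(P+\sum_nD_n\Big)-f(P)=\sum_n\big[f(P+D_n)-f(P)\big]+\sum_n\int_0^1\!\!\int_0^1\nabla^2f(P+tD_{<n}+t'D_n)[D_{<n},D_n]\,dt\,dt'.
$$
If we replace the Hessian by $\nabla^2f(P)$, the last sum has mean zero. The error in this replacement is at most
$$\Lambda\max_k\|D_k\|_F\sum_{m<n}\|D_m\|_F\|D_n\|_F\le\Lambda\eta\sum_k\|D_k\|_F^2 .$$

Stop when the protocol ends, when $\lceil K/\eta^2\rceil$ phases are complete, or when a phase ends with $\sum_n\|P_n-\alpha I\|_F^2>K$. By Lemma B.2, this sum has expectation at most $3N/s=K/10$ at the end of the protocol. By orthogonality of martingale increments, the same bound holds for the sum of all squared phase increments. Doob's and Markov's inequalities then show that we stop early with probability at most $1/5$.

Sum Lemma B.3 over the clients and phases. The accumulated error is at most $\Lambda\eta+\Lambda\sqrt\lambda/\eta^2$, which is below $1$ for our choice of tolerances. Convexity and $\Psi(\alpha I)=0$ give $\Psi(P_n)\le\Psi(\bar\Pi_n)$. So at the stopping time, Lemma B.2 yields
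$$
\mathbb Ef\le2N+1+27\,\mathsf C_1/d.\tag{20}
$$

**Step 7: The final value.** At the end of the protocol, every input consistent with the transcript satisfies $|(I-\Pi_n)u_n|\le\zeta$ and $|\Pi_n(\tilde x-u_n)|\le\zeta$. By averaging, both bounds hold for $\bar\Pi_n$ too.

We have $Z_n=z(\bar\Pi_n)$, and $z$ is $\Lambda$-Lipschitz on $[0,1]$. By the spectral theorem,
$$Z_n\tilde x=z_0(\tilde x-u_n)+z_1u_n+O(\Lambda\zeta)=z_0\tilde x+(z_1-z_0)\Pi_n\tilde x+O(\Lambda\zeta).$$
Summing over $n$ and using the definition of $\mu$,
$$S\tilde x=(z_1-z_0)\Big(\sum_n\Pi_n+\mu I\Big)\tilde x+O(\Lambda\zeta).$$
If $|\tilde x-x^\circ|\le\zeta$, it follows that $x^\circ=(z_1-z_0)v+O(\Lambda\zeta)$. If (14) also holds, then $|v|^2\ge c/s$.

With probability at least $\frac34-\frac1{20}-\frac15=\frac12$, both events hold and we do not stop early. Then (15) gives $\mathbb Ef\ge cN/s$. For $s$ below a small absolute constant, comparison with (20) yields $\mathsf C_1\ge cNd/s$. Hence $\mathsf C\ge c\,d\sqrt{N\kappa}$, which together with (13) proves the theorem. ∎
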